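\documentclass{amsart}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Lag}{\mathscr{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title[A short convergence proof for PDFB splitting]{A Short Convergence Proof for the Primal-dual Forward-backward Splitting Method with Nonlinear Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Deng and Wei for the primal-dual forward-backward (PDFB) splitting method. The ergodic gap estimate comes from one inequality in a fixed Euclidean norm, so no iterate-dependent metric is needed. For convergence, we treat the reflection step as an error that strong convexity absorbs. This shows that the iterates themselves converge, for every dual step size. Two examples show that the gap estimate needs its hypotheses in the form in which the original proof applies them.
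\end{abstract}

\maketitle

\section{Introduction}
This note concerns saddle point problems of the form
\begin{equation}\label{problem}
    \min_{u\in\R^n}\max_{v\in\R^m}\ \Lag(u,v):=\Phi(u,v)-F(v)+G(u),
\end{equation}
where $F$ and $G$ are convex and possibly non-smooth, and the coupling $\Phi$ is continuously differentiable, convex in $u$ and affine in $v$. Such problems appear when Wasserstein-like gradient flows are computed by minimizing movements \cite{JKO,CWW}. Once the transport cost is written in the dual form of Benamou and Brenier \cite{BB}, each time step has the structure \eqref{problem}, and a nonlinear mobility makes the coupling nonlinear in $u$.

For $\Phi(u,v)=E(u)+\langle \K u,v\rangle$ with a fixed matrix $\K$, the theory is well developed. Yan's PD3O method \cite{Yan} contains the Chambolle--Pock method \cite{CP} and the Davis--Yin splitting \cite{DY}, and it satisfies an $O(1/N)$ ergodic gap estimate. Dai and Yan \cite{DaiYan} recently gave a compact derivation of that estimate and enlarged its range of step sizes. Other primal-dual schemes for nonlinear couplings are analyzed in \cite{HA,ZLT}.

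Deng and Wei \cite{DW} extended PD3O to \eqref{problem} under the name PDFB. Their main result \cite[Theorem 4.4]{DW} assumes that $F$ is strongly convex, and asserts both convergence of the ergodic averages and an explicit gap estimate. The difficulty in their proof is that the PD3O analysis takes place in a metric built from $\K$, and this metric now changes with every iterate.

We show that this metric can be left out of the argument. We recover the same gap estimate, with the same step sizes, from a Euclidean energy. We also strengthen the convergence statement: the whole sequence converges, and the product of the step sizes is unrestricted. The printed gap estimate needs some corrections of reading. All of them are implicit in its original proof and none can be omitted (Remark~\ref{reading}).

\section{Core formulation}
We first fix notation. Since $\Phi$ is affine in $v$, the map $H(u):=\nabla_v\Phi(u,v)$ does not depend on $v$. Let $\K(u)$ be its Jacobi matrix. For step sizes $\tau,\sigma>0$, define the forward step $Q(u,v):=u-\tau\nabla_u\Phi(u,v)$, so that
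\begin{equation}\label{affine}
    Q(u,w)=Q(u,v)-\tau\K(u)^T(w-v).
\end{equation}
Write $r_\ell=\overline u_\ell-u_\ell$ for the reflection term in \cite[Algorithm 1]{DW}. The PDFB iteration then reads
\begin{equation}\label{PDFB}
\begin{aligned}
    v_{\ell+1}&=\prox_{\sigma F}\big(v_\ell+\sigma H(u_\ell)+\sigma\K(u_\ell)r_\ell\big),\\
    u_{\ell+1}&=\prox_{\tau G}\big(Q(u_\ell,v_{\ell+1})\big),\\
    r_{\ell+1}&=Q(u_{\ell+1},v_{\ell+1})-Q(u_\ell,v_{\ell+1}).
\end{aligned}
\end{equation}
With $q_{\ell+1}:=Q(u_\ell,v_{\ell+1})$, every run satisfies the Davis--Yin relations
\begin{equation}\label{DY}
    u_\ell=\prox_{\tau G}(q_\ell),\qquad r_\ell=Q(u_\ell,v_\ell)-q_\ell
\end{equation}
for $\ell\ge1$.

\subsection{Previous approach}
The proof in \cite[Appendix C]{DW} follows \cite{Yan}. It measures the dual error in the seminorm of
\[
    \mathcal T(u_\ell)=I-\tau\sigma\K(u_\ell)\K(u_\ell)^T,
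\]
and quotes from \cite{Yan} a cocoercivity inequality for the primal step and a computation for the dual step. The resulting bound is converted to the variable $q_\ell$ and then corrected for the change from $\mathcal T(u_\ell)$ to $\mathcal T(u_{\ell+1})$. This passes through four intermediate theorems. Convergence of the averages is finally inferred from the decay of the gap, although a vanishing gap does not by itself make a sequence converge.

\subsection{New formulation}
In the Euclidean norm, each step produces errors that are multiplied by $v_{\ell+1}-v$, where $(u,v)$ is the test point. The strong convexity of $F$ can absorb such errors directly. We use this in two ways.

For the gap estimate, we keep Yan's variable $q_\ell$, which occurs in the statement, but use a constant metric. Each step leaves a spare term $-\frac\tau2\|\K(u_\ell)^T(v_\ell-v)\|^2$. We discard it for $\ell\ge1$, and at $\ell=0$ it produces the matrix $\mathcal T(u_0)$ of the theorem. In place of the cocoercivity inequality, we compare two Taylor bounds at one shifted point. Such a comparison also underlies the standard proof of that inequality, as in \cite[Lemma 1]{Yan}.

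For convergence, we do not need \eqref{DY} at all. We only use $\|r_\ell\|\le\sqrt2\,\|u_\ell-u_{\ell-1}\|$, so that \eqref{PDFB} is a perturbed alternating proximal gradient method. The idea that strong convexity can replace extrapolation appears, for bilinear problems, in the work of He, You and Yuan \cite{HYY}. The other ingredients are the usual proximal gradient inequality \cite{BT} and Opial's cluster point argument \cite{Opial}, both of which we write out.

Section~\ref{sec:analysis} states the theorem, Section~\ref{sec:remarks} examines its hypotheses, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app}.

\section{Convergence analysis}\label{sec:analysis}
As in \cite{DW}, we suppose that \eqref{problem} has a saddle point, that is, a pair with
\begin{equation}\label{saddle}
    H(u^*)\in\partial F(v^*),\qquad -\nabla_u\Phi(u^*,v^*)\in\partial G(u^*).
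\end{equation}

\begin{assumption}[Strong convexity]\label{a1}
$F$ and $G$ are proper, convex and lower semi-continuous, and $F$ is $\beta$-strongly convex with $\beta>0$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{a2}
$\Phi$ is continuously differentiable and affine in $v$. For each $v\in\dom F$, the function $\Phi(\cdot,v)$ is convex and
\begin{equation}\label{lip}
    \|\nabla_u\Phi(u,v)-\nabla_u\Phi(u',v)\|\le C_\Phi\|u-u'\|\qquad\text{for all }u,u'\in\dom G.
\end{equation}
\end{assumption}

\begin{assumption}[Boundedness]\label{a3}
There is $C_K>0$ such that $\|\K(u)^Te\|\le C_K\|e\|$ for all $u\in\dom G$ and $e\in\dom F-\dom F$.
\end{assumption}

\begin{theorem}\label{main}
Under Assumptions~\ref{a1}--\ref{a3}, let
\[
    C_0=\frac{5C_K^2}{\beta},\qquad 0<\tau\le\frac1{C_\Phi+C_0}.
\]
For a run of \eqref{PDFB}, define the averages
\[
    u_{(N)}=\frac1{N+1}\sum_{\ell=0}^Nu_\ell,\qquad v_{(N)}=\frac1{N+1}\sum_{\ell=0}^Nv_{\ell+1}.
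\]
\begin{enumerate}
\item[(i)] For every $\sigma>0$ and every initial triple $(u_0,v_0,r_0)$, the sequence $(u_\ell,v_\ell)$ converges to a saddle point. Hence so does $(u_{(N)},v_{(N)})$.
\item[(ii)] Suppose that $\tau\sigma\|\K(u)\K(u)^T\|\le1$ on $\dom G$, that \eqref{lip} holds on $\R^n$, and that \eqref{DY} holds at $\ell=0$ for some $q_0$. Then, for all $N\ge0$ and $(u,v)\in\dom G\times\dom F$, with $q=Q(u,v)$,
\begin{equation}\label{gap}
    \Lag(u_{(N)},v)-\Lag(u,v_{(N)})\le\frac{\|q_0-q\|^2}{2(N+1)\tau}+\frac{\langle v_0-v,\mathcal T(u_0)(v_0-v)\rangle}{2(N+1)\sigma}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Step sizes]
Our proof uses $C_0$ only through
\begin{equation}\label{steps}
    \frac1\tau-C_\Phi\ge C_0>0,\qquad \tau C_K^2+\frac{4C_K^2}{C_0}\le\beta.
\end{equation}
These hold for the stated $C_0$, because $\tau\le1/C_0$. They are also the conditions reached at the end of \cite[Appendix C]{DW}, so every step size admitted there is covered.
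\end{remark}

\begin{remark}[Comparison with the printed statement]\label{reading}
The wording differs from \cite[Theorem 4.4]{DW} in four places. In each, we follow what the proof in \cite{DW} uses.
\begin{enumerate}
\item[(a)] The $N+1$ terms of each sum are divided there by $N$. This does not affect (i). The gap estimate, however, needs true averages: if $F$ is the indicator function of $\{1\}$, the printed $v_{(N)}$ lies outside $\dom F$ and the gap is $+\infty$. Our denominators $N+1$ in \eqref{gap} imply the bound with the printed denominators $N$.
\item[(b)] The algorithm does not define $q_0$, and the proof in \cite{DW} takes \eqref{DY} at $\ell=0$. Every run meets this condition once its first iterate is dropped. Some condition is necessary: if $G$ is the indicator function of $\{1\}$ and $u_0=0$, then $u_{(N)}\notin\dom G$.
\item[(c)] The Lipschitz bound is printed on $\dom G$, which suffices for (i). The cocoercivity inequality quoted in \cite{DW} requires it on $\R^n$; compare \cite{Drori}. With the bound on $\dom G$ alone, \eqref{gap} is false (Example~\ref{ex1}), although another $O(1/N)$ estimate holds (Remark~\ref{local}).
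\item[(d)] The bound on $\K$ is printed for $e\in\dom F$ but is applied to differences. The printed form implies ours with a possibly larger constant, as one sees by choosing a basis of the span of $\dom F$ inside $\dom F$. The constant entering $C_0$ must be the one for differences (Example~\ref{ex2}).
\end{enumerate}
\end{remark}

\section{Remarks on the convergence result}\label{sec:remarks}
The two examples below justify items (c) and (d), and are not used in the proof. In both, $\tau\in(0,1]$ is arbitrary while $C_\Phi$, $C_K$ and $\beta$ are fixed, so no choice of $C_0$ avoids them. They also violate \eqref{gap} with $N$ in its denominators. We write $\iota_A$ for the indicator function of $A$.

\subsection{Lipschitz assumption}
\begin{example}\label{ex1}
Let $u=(x,y)\in\R^2$, $v\in\R$, $0<\varepsilon\le1$ and $\lambda=N\tau^2/2$. Take
\[
    G=x+\iota_{\{0\}}(y),\qquad F=\lambda v+\tfrac12v^2+\iota_{[0,\infty)}(v),\qquad \Phi=vy+\frac{(y-\varepsilon x)^2}{2\varepsilon}.
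\]
On $\dom G$ we have $\nabla_u\Phi=(\varepsilon x,v-x)$, $H=0$ and $\K=(0,1)$. Thus Assumptions~\ref{a1}--\ref{a3} hold with $C_\Phi=2$ and $C_K=\beta=1$, and $((-1/\varepsilon,0),0)$ is a saddle point.

Choose $\sigma=1/\tau$, $q_0=((N+1)\tau,0)$ and $v_0=0$. Then $x_0=N\tau$ and $x_{\ell+1}=(1-\tau\varepsilon)x_\ell-\tau$. Also $\K r_0=2\lambda$, which gives $v_1=\lambda/(1+\tau)$. Test \eqref{gap} at $u=0$, $v=0$, where $q=0$. Since all $v_\ell\ge0$, the left side multiplied by $N+1$ is at least
\[
    \sum_{\ell=0}^Nx_\ell+\lambda v_1\ \longrightarrow\ \frac{\tau N(N+1)}2+\frac{\tau^4N^2}{4(1+\tau)}\qquad(\varepsilon\to0).
\]
The right side multiplied by $N+1$ equals $\tau(N+1)^2/2$. Hence \eqref{gap} fails when $N$ is large and $\varepsilon$ is then taken small.
\end{example}

\subsection{Boundedness assumption}
\begin{example}\label{ex2}
Let $u\in\R$, $v=(a,b)\in\R^2$ and $s=2/\tau$. Take
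\[
    G=u+\iota_{[-s,\infty)}(u),\qquad F=\tfrac12a^2+\iota_{[0,1]\times\{s\}}(v),\qquad \Phi=\tfrac12a\min(u,0)^2.
\]
Here $\beta=1$, the bound \eqref{lip} holds on $\R$ with $C_\Phi=1$, and $(-2^{1/3},(2^{-1/3},s))$ is a saddle point. For $u\in\dom G$ and $v\in\dom F$ we have $|\K(u)^Tv|\le s\le\|v\|$, so the printed bound holds with $C_K=1$.

Choose $\sigma=1/(\tau s^2)$, $q_0=(N+1)\tau$ and $v_0=(0,s)$. Then $u_\ell=(N-\ell)\tau$ and $v_{\ell+1}=(0,s)$ for $0\le\ell\le N$. Test \eqref{gap} at $u=-s$, $v=(1,s)$, where $q=2-s$. The left side is $N\tau/2+s-\frac12$, and the right side is $(N+1)\tau/2+s-2+O(1/N)$. Hence \eqref{gap} fails for large $N$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
When $F$ is strongly convex, the PDFB method can be analyzed entirely in Euclidean norms. The matrix $\mathcal T$ is a remainder from the first step, and the condition on $\tau\sigma$ is needed only for the particular form of the gap estimate. As in \cite{DW}, the theorem does not cover the unregularized minimizing movement problem, in which $F$ is an indicator function that is not strongly convex.

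\appendix
\section{Proof of the convergence theorem}\label{app}
Fix $(u,v)\in\dom G\times\dom F$, and set $e_\ell=v_\ell-v$ and $\K_\ell=\K(u_\ell)$. Within a single step we write $w=v_{\ell+1}\in\dom F$. We use the identity
\begin{equation}\label{id}
    2\langle a-b,a\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2.
\end{equation}
We also use the descent inequality, obtained by integrating \eqref{lip} along a segment:
\begin{equation}\label{descent}
    \Phi(z,w)\le\Phi(y,w)+\langle\nabla_u\Phi(y,w),z-y\rangle+\tfrac12C_\Phi\|z-y\|^2.
\end{equation}
It holds for $y,z\in\dom G$, and under the hypotheses of (ii) for all $y,z\in\R^n$.

The dual update says that $H(u_\ell)+\K_\ell r_\ell-(e_{\ell+1}-e_\ell)/\sigma\in\partial F(w)$. For $u_\ell\in\dom G$, strong convexity of $F$ and \eqref{id} therefore give
\begin{equation}\label{dual}
\begin{aligned}
    \Lag(u_\ell,v)-\Lag(u_\ell,w)\le{}&\frac{\|e_\ell\|^2-\|e_{\ell+1}\|^2-\|e_{\ell+1}-e_\ell\|^2}{2\sigma}\\
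    &+\langle r_\ell,\K_\ell^Te_{\ell+1}\rangle-\frac\beta2\|e_{\ell+1}\|^2.
\end{aligned}
\end{equation}

\subsection{Primal-dual gap}
\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Let $\ell\ge0$ and $d=q_{\ell+1}-q_\ell$. By \eqref{affine} and \eqref{DY}, we have $r_\ell=d+\tau\K_\ell^T(e_{\ell+1}-e_\ell)$. Since $\tau\sigma\|\K_\ell\|^2\le1$, identity \eqref{id} yields
\begin{equation}\label{refl}
\begin{aligned}
    \langle r_\ell,\K_\ell^Te_{\ell+1}\rangle\le{}&\langle d,\K_\ell^Te_{\ell+1}\rangle+\frac{\|e_{\ell+1}-e_\ell\|^2}{2\sigma}\\
    &+\frac\tau2\|\K_\ell^Te_{\ell+1}\|^2-\frac\tau2\|\K_\ell^Te_\ell\|^2.
\end{aligned}
\end{equation}

Next, bound $\Phi(u-d,w)$ from below by the tangent plane at $u_\ell$, and from above by \eqref{descent} with $y=u$. This gives
\[
    \Phi(u_\ell,w)-\Phi(u,w)\le\langle\nabla_u\Phi(u_\ell,w),u_\ell-u+d\rangle-\langle\nabla_u\Phi(u,w),d\rangle+\tfrac12C_\Phi\|d\|^2.
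\]
Add the subgradient inequality for $(q_\ell-u_\ell)/\tau=-d/\tau-\nabla_u\Phi(u_\ell,w)\in\partial G(u_\ell)$. We obtain
\begin{equation}\label{primal}
\begin{aligned}
    \Lag(u_\ell,w)-\Lag(u,w)&\le-\frac1\tau\langle d,q_{\ell+1}-Q(u,w)\rangle+\frac{C_\Phi}2\|d\|^2\\
    &\le\frac{\|q_\ell-q\|^2-\|q_{\ell+1}-q\|^2}{2\tau}-\langle d,\K(u)^Te_{\ell+1}\rangle-\frac{C_0}2\|d\|^2,
\end{aligned}
\end{equation}
where the second line uses $Q(u,w)=q-\tau\K(u)^Te_{\ell+1}$, then \eqref{id} and \eqref{steps}.

Set $V_\ell=\frac1{2\tau}\|q_\ell-q\|^2+\frac1{2\sigma}\|e_\ell\|^2$. The sum of \eqref{dual}, \eqref{refl} and \eqref{primal} gives
\begin{equation}\label{key}
    \Lag(u_\ell,v)-\Lag(u,v_{\ell+1})\le V_\ell-V_{\ell+1}-\frac\tau2\|\K_\ell^Te_\ell\|^2,
\end{equation}
because, by Assumption~\ref{a3} and \eqref{steps}, the remaining terms total at most
\[
    2C_K\|d\|\|e_{\ell+1}\|-\frac{C_0}2\|d\|^2+\frac{\tau C_K^2-\beta}2\|e_{\ell+1}\|^2
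    \le\frac12\Big(\frac{4C_K^2}{C_0}+\tau C_K^2-\beta\Big)\|e_{\ell+1}\|^2\le0.
\]
Sum \eqref{key} over $0\le\ell\le N$, keeping its last term only for $\ell=0$. The total is at most
\[
    V_0-\frac\tau2\|\K_0^Te_0\|^2=\frac{\|q_0-q\|^2}{2\tau}+\frac{\langle e_0,\mathcal T(u_0)e_0\rangle}{2\sigma}.
\]
Since $\Lag(\cdot,v)$ is convex and $\Lag(u,\cdot)$ is concave, dividing by $N+1$ proves \eqref{gap}.
\end{proof}

\subsection{Convergence of the iterates}
\begin{proof}[Proof of Theorem~\ref{main}(i)]
Set $\delta_\ell=\|u_\ell-u_{\ell-1}\|$ and $W_\ell=\frac1{2\tau}\|u_\ell-u\|^2+\frac1{2\sigma}\|e_\ell\|^2$. Let $\ell\ge2$, so that $u_{\ell-1},u_\ell\in\dom G$ and $v_\ell\in\dom F$. As $\nabla_u\Phi(\cdot,v_\ell)$ is monotone and satisfies \eqref{lip}, the last line of \eqref{PDFB} gives
\[
    \|r_\ell\|^2\le(1+\tau^2C_\Phi^2)\delta_\ell^2\le2\delta_\ell^2.
\]
Convexity and \eqref{descent}, both based at $u_\ell$, give
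\[
    \Phi(u_{\ell+1},w)-\Phi(u,w)\le\langle\nabla_u\Phi(u_\ell,w),u_{\ell+1}-u\rangle+\tfrac12C_\Phi\delta_{\ell+1}^2.
\]
Add the subgradient inequality for $(u_\ell-u_{\ell+1})/\tau-\nabla_u\Phi(u_\ell,w)\in\partial G(u_{\ell+1})$. By \eqref{id} and \eqref{steps},
\begin{equation}\label{pg}
    \Lag(u_{\ell+1},w)-\Lag(u,w)\le\frac{\|u_\ell-u\|^2-\|u_{\ell+1}-u\|^2}{2\tau}-\frac{C_0}2\delta_{\ell+1}^2.
\end{equation}
Replacing $u_\ell$ by $u_{\ell+1}$ on the left of \eqref{dual} adds $\langle H(u_\ell)-H(u_{\ell+1}),e_{\ell+1}\rangle$. By the mean value theorem and Assumption~\ref{a3}, this is at most $C_K\delta_{\ell+1}\|e_{\ell+1}\|$. Adding \eqref{pg}, we find
\begin{equation}\label{key2}
\begin{aligned}
    \Lag(u_{\ell+1},v)-\Lag(u,v_{\ell+1})\le{}&W_\ell-W_{\ell+1}+C_K(\sqrt2\,\delta_\ell+\delta_{\ell+1})\|e_{\ell+1}\|\\
    &-\frac\beta2\|e_{\ell+1}\|^2-\frac{C_0}2\delta_{\ell+1}^2.
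\end{aligned}
\end{equation}

Now let $(u,v)$ be any saddle point. By \eqref{saddle} and strong convexity, the left side of \eqref{key2} is at least $\frac\beta2\|e_{\ell+1}\|^2$. With $c=C_K^2/\beta$, Young's inequality bounds the mixed term by $c\delta_\ell^2+c\delta_{\ell+1}^2+(\frac\beta2+\frac\beta4)\|e_{\ell+1}\|^2$. Hence $E_\ell=W_\ell+c\delta_\ell^2$ satisfies
\[
    E_{\ell+1}\le E_\ell-\frac{C_0-4c}2\,\delta_{\ell+1}^2-\frac\beta4\|e_{\ell+1}\|^2,
\]
and $C_0>4c$ by \eqref{steps}. It follows that $(u_\ell)$ is bounded, $v_\ell\to v$, $\delta_\ell\to0$ and $r_\ell\to0$.

Let $\widehat u$ be a cluster point of $(u_\ell)$. All maps in \eqref{PDFB} are continuous, so passing to the limit along the corresponding subsequence gives
\[
    v=\prox_{\sigma F}\big(v+\sigma H(\widehat u)\big),\qquad \widehat u=\prox_{\tau G}\big(Q(\widehat u,v)\big).
\]
These are the conditions \eqref{saddle}, so $(\widehat u,v)$ is a saddle point. The energy $E_\ell$ formed with this saddle point is nonincreasing and tends to zero along the subsequence. Therefore $(u_\ell,v_\ell)\to(\widehat u,v)$, and the averages have the same limit.
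\end{proof}

\begin{remark}\label{local}
Inequality \eqref{key2} also gives a rate for every $\sigma>0$, with \eqref{lip} assumed only on $\dom G$. Take $C_0=6c$, $u_0\in\dom G$, $r_0=0$ and $\delta_0=0$, so that \eqref{key2} holds for all $\ell\ge0$. Young's inequality bounds its mixed term by $2c\delta_\ell^2+c\delta_{\ell+1}^2+\frac\beta2\|e_{\ell+1}\|^2$. Its right side is thus at most $W_\ell-W_{\ell+1}+2c(\delta_\ell^2-\delta_{\ell+1}^2)$, and summation gives
\[
    \Lag\Big(\frac1N\sum_{\ell=1}^Nu_\ell,\,v\Big)-\Lag\Big(u,\,\frac1N\sum_{\ell=1}^Nv_\ell\Big)\le\frac{\|u_0-u\|^2}{2N\tau}+\frac{\|v_0-v\|^2}{2N\sigma}.
\]
\end{remark}

\end{document}
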